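# Merging Kernels and the Limits of Multi-Object Conjugacy

Claude

*Autonomous unpublished manuscript*

**Abstract**—The generalized labeled multi-Bernoulli (GLMB) family is closed under the Chapman-Kolmogorov equation for objects that die, move and appear independently. For finite label spaces, we determine all transition densities that preserve finite GLMBs with real weights. They are exactly the finite signed sums of *merging kernels*, in which any number of objects may feed one successor but no object feeds two. The same holds with non-negative weights and kernels if the state space is compact and, between each pair of label sets, the transition density is either zero or continuous and positive.

The signed characterization is stable. If every product prior has a prediction within $\varepsilon$ of $K$ terms, however these are chosen, then the transition density itself is within $C\varepsilon$ of a signed sum of $M$ merging kernels. For fixed numbers of objects, $M$ and $C$ are polynomial in $K$, and neither depends on state dimension or smoothness. We also show that Brownian objects with a smooth bounded drift preserve finite GLMBs over a range of sampling periods only if they do not interact.

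**Index Terms**—Random finite set, conjugate prior, generalized labeled multi-Bernoulli, interacting objects, tensor rank.

## I. Introduction

A Bayesian multi-object filter alternates a Chapman-Kolmogorov prediction with a Bayes update [2]. Both steps integrate over finite sets, so a family of densities that survives them is of considerable value. Vo and Vo [1] found such a family, the GLMB, for the standard model of thinning, Markov shifts and superposition. It reduces multi-object filtering to single-object calculations and underlies a large class of trackers [3], [4].

Many applications fall outside the standard model, and they have been examined one at a time. Exact closure extends to extended objects [5] and separable likelihoods [6]. For generic likelihoods [6], merged measurements [7] and spawning [8], the exact density is replaced by a GLMB approximation. Cooperating swarms have recently been treated with an ensemble Gaussian mixture filter [9]. Two questions lie behind this work. For which systems does an exact GLMB filter exist? When none exists, what determines how well a GLMB can approximate the prediction?

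This paper answers both questions, for finite label spaces, in terms of merging kernels.

1. Finite GLMBs with real weights are closed under prediction if and only if the transition density is a finite signed sum of merging kernels (Proposition 3). Under compactness, continuity and positivity assumptions, the signs can be removed (Proposition 4).
2. Up to factors polynomial in the number of terms, prior-dependent approximation of the prediction does no better than replacing the *model*, once, by a signed model with exact closure (Proposition 6). This is the main result. Errors are worst-case over product priors, and the factors grow at least exponentially with the number of objects.
3. For Brownian objects coupled through a smooth bounded drift, closure fails for almost every product of isotropic Gaussian priors, at all but countably many sampling periods (Proposition 11). This holds however weak the coupling is.

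The closest work we know in filtering is Pfeffer's characterization of temporal models whose marginals can be propagated exactly [10]. In algebra, Westwick studied linear maps that preserve single tensor products [11], and Flanders studied linear spaces of matrices of bounded rank [12]. The finite-dimensional, two-output form of Proposition 3 is in substance known from work on partition rank [13], [14], from which we borrow the idea of differentiating a local rank decomposition. We also use the maximal-volume principle of Goreinov and Tyrtyshnikov [15]. Our step is to maximize the volume over the prior as well. Polynomial inequalities then control the derivatives of the decomposition, which gives dimension-free $L^1$ bounds for any number of outputs.

Section II fixes notation and Section III introduces merging kernels. Section IV treats exact closure, and Section V establishes the stronger, quantitative results. Section VI applies them to interacting objects, and Section VII concludes. Proofs are given in the Appendix.

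## II. Background

### A. Finite GLMBs

The state space $\mathbb X$ is a Borel subset of $\mathbb R^d$ with positive volume, and $\mathcal P$ is the set of probability densities on $\mathbb X$. The current and next label spaces $\mathbb L$ and $\mathbb L_+$ are finite. Functions that agree almost everywhere are identified.

A labeled multi-object density amounts to one function on $\mathbb X^I$ for each label set $I$, and its set integral is the sum of the integrals of these functions. A *term* is a product $a_1(y_1)\cdots a_m(y_m)$ of integrable real functions.

**Definition 1** *A* finite signed GLMB *is a function whose restriction to each label set is a finite sum of terms. A* finite GLMB *is a probability density of this form in which all factors are non-negative.*

Finite GLMBs are the densities of [1, Definition 4] with a finite index set. Signed ones result from allowing real weights. Finiteness is essential to the question, because every continuous density is a countable sum of non-negative multiples of indicators of boxes.

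### B. Kernels

A *kernel* with $n$ inputs and $m$ outputs is a measurable real function $k(y|x)$ of $x\in\mathbb X^n$ and $y\in\mathbb X^m$ such that

$$\|k\|\triangleq\operatorname*{ess\,sup}_x\int|k(y|x)|\,dy<\infty .$$

For $p=(p_1,\dots,p_n)\in\mathcal P^n$, write

$$k[p](y)=\int k(y|x)\prod_{i=1}^n p_i(x_i)\,dx .$$

Taking the $p_i$ uniform on small cubes and applying Lebesgue's differentiation theorem to the $L^1$-valued map $x\mapsto k(\cdot|x)$ gives

$$\|k\|=\sup_{p\in\mathcal P^n}\|k[p]\|_1 . \tag{1}$$

Restricting a multi-object transition density $\mathbf f(\mathbf X_+|\mathbf X)$ to a current label set $I$ and a next label set $J$ gives a kernel $f$ with $|I|$ inputs and $|J|$ outputs. We call it a *block* of $\mathbf f$. If the prior has label set $I$ and independent tracks $p$, then the prediction restricted to $J$ is $f[p]$. Every finite GLMB is a mixture of such priors, so closure can be decided block by block.

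### C. Rank

Let $h\in L^1(\mathbb X^m)$, single out a coordinate $j$, and write $y=(y_j,y')$. The *rank of $h$ at $j$* is the dimension of

$$E_j=\Big\{\int h(\cdot,y')v(y')\,dy' : v\in L^\infty\Big\}.$$

A *minor of order $r$* is a determinant $\det\big(\langle h,u_a\otimes v_b\rangle\big)_{a,b\le r}$, where the test functions $u_a(y_j)$ and $v_b(y')$ are bounded by 1 in absolute value. The rank is at most $K$ exactly when all minors of order $K+1$ vanish. This property passes to $L^1$ limits. For continuous functions on Euclidean space, point evaluations can replace the test functions, and the property then passes to pointwise limits.

A sum of $K$ terms has rank at most $K$ at every $j$. Conversely, suppose all these ranks are at most $K$. A bounded projection onto $E_j$, applied in coordinate $j$, fixes $h$. Hence $h\in E_1\otimes\cdots\otimes E_m$, and $h$ is a sum of at most $K^m$ terms.

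## III. Merging Kernels

**Definition 2** *A* merging kernel *has the form*

$$k(y|x)=\prod_{j=1}^m k_j(y_j|x_{S_j}), \tag{2}$$

*where $S_1,\dots,S_m$ are disjoint, possibly empty sets with union $\{1,\dots,n\}$, and each $k_j$ is a kernel with one output. It is* non-negative *if every $k_j$ is. By convention, every kernel with no outputs is a merging kernel.*

Since the $S_j$ are disjoint, the Chapman-Kolmogorov integral factorizes:

$$k[p]=k_1[p_{S_1}]\otimes\cdots\otimes k_m[p_{S_m}]. \tag{3}$$

A sum of $M$ merging kernels therefore multiplies the number of terms by at most $M$. Some examples follow.

*1) The standard model:* Each block of the transition density in [1] is one merging kernel. A survivor has its own previous state as input, and a newborn object has none. The death probabilities can be attached to any factor.

*2) Coalescence:* A group of objects may be replaced by one successor whose state depends on all of theirs in an arbitrary way. The probability of this event may depend on the labels, or on which cells of a finite partition of $\mathbb X$ the objects occupy.

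*3) Coarse interaction:* Each object may move according to its own exact state and the cells occupied by all the others. This gives one merging kernel for each assignment of objects to cells.

## IV. Exact Closure

### A. Chapman-Kolmogorov Prediction

The first result says that (3) is the only mechanism for closure.

**Proposition 3** *For a multi-object transition density $\mathbf f$, the following are equivalent.*

*(a) The prediction of every finite GLMB is a finite signed GLMB.*

*(b) There is a $K$ such that $f[p]$ is a sum of at most $K$ terms, for every block $f$ and every $p$.*

*(c) Every block is a finite sum of merging kernels.*

*If a block $f$ violates (c), then the $p$ for which $f[p]$ is a finite sum of terms form a meagre subset of $\mathcal P^n$ in the $L^1$ topology.*

In particular, (c) is necessary for closure of the ordinary, non-negative family. Under a regularity condition it is also sufficient.

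**Proposition 4** *Let $\mathbb X$ be compact, and let each block of $\mathbf f$ be either zero or continuous and strictly positive. Then (a)–(c) are also equivalent to each of the following.*

*(d) The prediction of every finite GLMB is a finite GLMB.*

*(e) Every block is a finite sum of non-negative merging kernels.*

### B. Bayes Update

The corresponding statement for likelihoods is elementary, and we record it to complete the picture.

**Proposition 5** *Let $g(Z|\cdot)$ be bounded. Then $g(Z|\cdot)\boldsymbol\pi$ is a multiple of a finite GLMB for every finite GLMB $\boldsymbol\pi$ if and only if, on each label set, $g(Z|\cdot)$ is a finite sum of products of bounded non-negative single-object functions.*

## V. Stronger Results

### A. Approximate Closure

In practice it is enough for the prediction to be close to a GLMB. For a kernel $k$, define

$$e_K(k)=\sup_{p\in\mathcal P^n}\ \inf\big\{\|k[p]-h\|_1 : h\text{ is a sum of at most }K\text{ terms}\big\},$$

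$$d_M(k)=\inf\big\{\|k-k^\circ\| : k^\circ\text{ is a sum of at most }M\text{ merging kernels}\big\}.$$

In $e_K$, the approximation may depend on the prior in any way and at any computational cost. Thus $e_K$ is a lower bound on the worst-case error of every $K$-term scheme, whether it uses moment matching, optimization or sampling. In $d_M$, the model is modified once and all later calculations are exact. By (3), $e_M\le d_M$. The main result is a reverse inequality.

**Proposition 6** *Let $k$ be any kernel with $n\ge0$ inputs and $m\ge1$ outputs, and let $K\ge1$. There is a sum $k^\circ$ of at most*

$$M=m^nK^{m-1}$$

*merging kernels, possibly signed, such that*

$$\|k-k^\circ\|\le C\,e_K(k),\qquad C=\big(5(K+1)\big)^{m+1}\big(11mn(K+1)^2\big)^n, \tag{4}$$

*where $0^0=1$. If $\mathbb X$ is compact and $k$ is continuous, all factors of $k^\circ$ can be taken continuous.*

Neither $M$ nor $C$ depends on $\mathbb X$, its dimension, or the regularity of $k$. For fixed $n$ and $m$, it follows that $e_K$ decays faster than every power of $K$ if and only if $d_M$ decays faster than every power of $M$. Likewise, $e_K=O(e^{-K^\alpha})$ for some $\alpha>0$ if and only if $d_M=O(e^{-M^{\alpha'}})$ for some $\alpha'>0$.

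The replacement model can be used throughout the filtering recursion.

**Corollary 7** *Let the initial prior be a finite GLMB, and let the likelihoods be as in Proposition 5. At each time, replace each block $f_{I,J}$ by a finite sum $f^\circ_{I,J}$ of merging kernels, with $\max_I\sum_J\|f_{I,J}-f^\circ_{I,J}\|\le\delta$. The resulting unnormalized recursion yields finite signed GLMBs $\boldsymbol\sigma^\circ_t$. If $\boldsymbol\pi_t$ is the true filtering density and the measurements follow the true model, then*

$$\mathbb E\,\Big\|\boldsymbol\pi_t-\frac{\boldsymbol\sigma^\circ_t}{\|\boldsymbol\sigma^\circ_t\|_1}\Big\|_1\le2\big((1+\delta)^t-1\big),$$

*with the convention $0/0=0$.*

Some power of $K$ is unavoidable in (4), as the next result shows.

**Proposition 8** *There is a Markov kernel on $\mathbb X=[0,1]$, with one input and two outputs, for which $e_K\le2/\sqrt K$ for all $K$ and $d_M\ge1/4$ for all $M$.*

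### B. Labeled Multi-Bernoulli Densities

For a single product, non-negativity can be retained without any regularity assumption. Adjoin to $\mathbb X$ a point of unit mass representing absence, and call the result $\bar{\mathbb X}$. A labeled multi-Bernoulli (LMB) density, with existence probabilities in $[0,1]$, is then a product density on $\bar{\mathbb X}^{\mathbb L}$. The whole of $\mathbf f$ becomes one Markov kernel with $n=|\mathbb L|$ inputs and $m=|\mathbb L_+|$ outputs.

**Proposition 9** *Suppose the prediction of every LMB is within $L^1$ distance $\varepsilon$ of an LMB. Then there is a single merging kernel $k$ on $\bar{\mathbb X}$, with Markov factors, such that*

$$\|\mathbf f-k\|\le(m+1)\varepsilon+5mn\,8^n\sqrt\varepsilon .$$

*In particular, $\mathbf f$ preserves the LMB family if and only if it is such a kernel.*

## VI. Application to Interacting Objects

Throughout this section $\mathbb X=\mathbb R^d$.

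### A. Discrete-Time Models

Interaction and spawning are commonly modeled by a deterministic map followed by additive noise.

**Proposition 10** *Suppose $\mathbf f$ satisfies Proposition 3(a) and has a block*

$$f(y|x)=s(x)\prod_{j=1}^m\nu_j\big(y_j-F_j(x)\big),$$

*where $s>0$ and the $F_j$ are continuous, and the $\nu_j$ are probability densities. If $x_i\mapsto F_j(x)$ is injective for every value of the other inputs, then no $F_{j'}$ with $j'\ne j$ depends on $x_i$.*

In these models, an object that passes its state on to its successor cannot also shift a neighbor or an offspring. No choice of noise density restores closure.

### B. Continuous-Time Models

Consider $n\ge2$ persistent objects obeying

$$dx_i=\beta_i(x_1,\dots,x_n)\,dt+dW_i, \tag{5}$$

where the $W_i$ are independent standard Brownian motions, and $\beta$ is smooth and bounded with bounded derivatives of all orders. Let $f_t$ be the transition density for sampling period $t$. It has no explicit formula in general, so Proposition 10 does not apply. We test it on the Gaussian priors

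$$p^\theta_i(x_i)\propto\exp\big(-\tfrac12\alpha_i|x_i|^2+\mu_i\cdot x_i\big),\qquad\theta=(\alpha_i,\mu_i)_{i\le n}\in\big((0,\infty)\times\mathbb R^d\big)^n .$$

**Proposition 11** *If every $\beta_i$ depends only on $x_i$, then every $f_t$ is a merging kernel. Otherwise, for all $t>0$ outside a countable set, the prediction $f_t[p^\theta]$ is not a finite sum of terms, for Lebesgue-almost every $\theta$.*

### C. Unresolved Measurements

**Proposition 12** *Let two objects produce a scalar measurement with likelihood $\nu(z-h(x_1)-h(x_2))$, where $\nu$ is a bounded continuous probability density and $h$ is continuous and not constant. There is an open interval of values $z$ for which no everywhere positive product prior has a finite signed GLMB as its posterior.*

## VII. Conclusion

Merging kernels account for all exact closure of finite signed GLMBs under prediction. For fixed numbers of objects, they also account for approximate closure up to polynomial factors. The closed class includes coalescence and coarse interaction, and excludes the interacting and spawning models of Section VI.

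The replacement model in Proposition 6 may be signed, and its construction is not claimed to be efficient. The constants are large when there are many objects. Proposition 11 does not cover unbounded drifts or degenerate noise.

## Appendix

We use the following classical results.

- **Markov's inequality** [16]. A real polynomial $P$ of degree at most $D$ satisfies $\sup_{[0,1]}|P'|\le2D^2\sup_{[0,1]}|P|$. By duality, the same holds for coefficients in a real Banach space.
- **Remez's inequality** [16]. For such $P$ and $E\subseteq[0,1]$ of positive measure, $\sup_{[0,1]}|P|\le(4/|E|)^D\sup_E|P|$.
- **Auerbach's lemma.** A finite-dimensional normed space has a basis of unit vectors whose dual functionals have norm one.
- **Rosenlicht's theorem** [17]. If $V$ and $W$ are irreducible complex algebraic varieties, then every invertible regular function on $V\times W$ is the product of a function on $V$ and a function on $W$.
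- **Analyticity** [18, Ch. 3]. The operator $\frac12\Delta$ plus lower-order terms with bounded uniformly continuous coefficients generates an analytic semigroup on $C_0(\mathbb R^N)$.

The following lemma splits off one output. We use it to prove Proposition 6, from which the exact results follow.

**Lemma 13** *Let $k$ have $n$ inputs and $m\ge2$ outputs, and write $y=(y_1,y')$. Put $\varepsilon=e_K(k)$ and $D=K+1$, and let $\Lambda\ge10\max(n,1)D^2$. There are $r\le K$ and kernels $\phi_{S,a}(y_1|x_S)$ and $\psi_{S,a}(y'|x_{S^c})$, indexed by $S\subseteq\{1,\dots,n\}$ and $a\le r$, such that*

$$\|\phi_{S,a}\|\le5\Lambda^{|S|},\qquad e_K(\psi_{S,a})\le\varepsilon,$$

$$\Big\|k-\sum_S\sum_{a=1}^r\phi_{S,a}\psi_{S,a}\Big\|\le10D^3(1+\Lambda)^n\varepsilon .$$

*If $\mathbb X$ is compact and $k$ is continuous, these kernels are continuous.*

**Proof:**

*Step 1: a nearly maximal minor.* Let $V_r$ be the supremum of the absolute minors of order $r$ of $k[p]$ at coordinate 1, taken over all test functions and all $p\in\mathcal P^n$. It is finite because $\|k\|<\infty$. If $V_1=0$, then $k=0$ and there is nothing to prove. Otherwise, let $r$ be the largest integer not exceeding $K$ with $V_r>0$. We claim that

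$$V_{r+1}\le D^2\varepsilon V_r . \tag{6}$$

For $r<K$ the left side is zero. For $r=K$, let $H$ be an invertible $D\times D$ matrix with entries $\langle k[p],u_a\otimes v_b\rangle$, and fix $\varepsilon'>\varepsilon$. Approximating $k[p]$ by $K$ terms gives a matrix $E$, with entries bounded by $\varepsilon'$, such that $H-E$ is singular. By the cofactor formula, the entries of $H^{-1}$ are bounded by $V_K/|\det H|$. Hence

$$1\le\|H^{-1}E\|_{\infty\to\infty}\le D^2\varepsilon'V_K/|\det H|,$$

which proves (6).

Now fix $p^\circ$ and test functions $u_1,\dots,u_r,v_1,\dots,v_r$ such that the matrix $A(p)_{ab}=\langle k[p],u_a\otimes v_b\rangle$ satisfies $|\det A(p^\circ)|\ge V_r/2$.

*Step 2: bounds valid for every prior.* Define

$$B_b(p)=\int k[p](\cdot,y')v_b(y')\,dy',\qquad C_a(p)=\int u_a(y_1)k[p](y_1,\cdot)\,dy_1,$$

$$N_a(p)=\sum_bB_b(p)\operatorname{adj}(A(p))_{ba},\qquad R(p)=\det A(p)\,k[p]-\sum_aN_a(p)\otimes C_a(p).$$

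For test functions $u$ and $v$, the number $\langle N_a(p),u\rangle$ is the minor obtained by replacing $u_a$ with $u$. The number $\langle R(p),u\otimes v\rangle$ is the minor of order $r+1$ obtained by appending $u$ and $v$. Thus, for all $p$,

$$|\det A(p)|\le V_r,\qquad\|N_a(p)\|_1\le V_r,\qquad\|R(p)\|_\vee\le V_{r+1}, \tag{7}$$

where $\|h\|_\vee=\sup_{|u|,|v|\le1}|\langle h,u\otimes v\rangle|\le\|h\|_1$.

If $h$ has rank $q$ at coordinate 1, then $\|h\|_1\le q\|h\|_\vee$. Indeed, expand $h=\sum_{l\le q}a_l\otimes h_l$ in an Auerbach basis $(a_l)$ of $E_1$. By Hahn-Banach, each $h_l$ is the integral of $h$ against a test function of $y_1$, so $\|h_l\|_1\le\|h\|_\vee$.

For any $\varepsilon'>\varepsilon$, the function $R(p)$ is within $V_r\varepsilon'$ in $L^1$ of a function of rank at most $2K$. Combining these facts with (6) and (7), and letting $\varepsilon'\downarrow\varepsilon$, gives

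$$\|R(p)\|_1\le V_r\varepsilon+2K(V_{r+1}+V_r\varepsilon)\le2D^3V_r\varepsilon . \tag{8}$$

*Step 3: a complex neighborhood of $p^\circ$.* Fix $q\in\mathcal P^n$ and set $p_i(s)=(1-s_i)p_i^\circ+s_iq_i$. Each of $\det A$, $N_a$ and $R$ is a polynomial $P(s)$ of degree at most $D$ in each $s_i$, and obeys (7) or (8) on $[0,1]^n$. By Markov's inequality, each differentiation multiplies its supremum on that cube by at most $2D^2$. For complex $s$ with all $|s_i|\le1/\Lambda$, Taylor's formula therefore gives

$$\|P(s)-P(0)\|\le\big(e^{2D^2n/\Lambda}-1\big)\sup_{[0,1]^n}\|P\|\le\tfrac14\sup_{[0,1]^n}\|P\| .$$

On this polydisc $|\det A|\ge V_r/4$. The functions $G_a=N_a/\det A$ and $\rho=R/\det A$ are holomorphic there, and

$$k[p(s)]=\sum_aG_a(s)\otimes C_a(p(s))+\rho(s),\qquad\|G_a\|_1\le5,\quad\|\rho\|_1\le10D^3\varepsilon . \tag{9}$$

*Step 4: restoring linearity in the prior.* Write $\partial_S=\prod_{i\in S}\partial/\partial s_i$. Applying $\prod_i(1+\partial/\partial s_i)=\sum_S\partial_S$ at $s=0$ to a multi-affine function returns its value at $(1,\dots,1)$. Apply this operator to (9), using in each variable the identity

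$$(1+\partial)(GC)=(\partial G)C+G\,(1+\partial)C .$$

Since $k[p(s)]$ and $C_a(p(s))$ are multi-affine,

$$k[q]=\sum_S\sum_a\partial_SG_a(0)\otimes C_a(p^\circ_S,q_{S^c})+\sum_S\partial_S\rho(0). \tag{10}$$

Cauchy's estimates bound $\|\partial_SG_a(0)\|_1$ by $5\Lambda^{|S|}$, and the norm of the last sum by $10D^3(1+\Lambda)^n\varepsilon$.

It remains to identify the kernels. We have $C_a(p_S^\circ,q_{S^c})=\psi_{S,a}[q_{S^c}]$, where

$$\psi_{S,a}(y'|x_{S^c})=\iint u_a(y_1)k(y|x)\prod_{i\in S}p^\circ_i(x_i)\,dx_S\,dy_1 .$$

Integration against $u_a$ maps terms to terms and does not increase the $L^1$ norm. Hence $e_K(\psi_{S,a})\le\varepsilon$.

Next, $G_a=\sum_bB_b(A^{-1})_{ba}$. By the product rule and $\partial A^{-1}=-A^{-1}(\partial A)A^{-1}$, the derivative $\partial_SG_a(0)$ is a linear combination of products

$$\partial_{U_0}B_b\prod_{l\ge1}\partial_{U_l}A_{a_lb_l},$$

where the disjoint sets $U_0,U_1,\dots$ have union $S$ and the coefficients do not depend on $q$. Each $\partial_U$ replaces $p_i^\circ$ by $q_i-p_i^\circ$ for $i\in U$. Since $\int q_i=1$, the result is the integral of a fixed kernel against $\prod_{i\in U}q_i$. Therefore $\partial_SG_a(0)=\phi_{S,a}[q_S]$ for a kernel $\phi_{S,a}$ that does not depend on $q$.

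The stated bounds now follow from (10) and (1). All the kernels are sums of products of partial integrals of $k$ against fixed functions, which gives the continuity assertion. □

**Proof of Proposition 6:** Let $D=K+1$, $\Lambda=10\max(n,1)D^2$ and $L=1+\Lambda$. We show by induction on $m$ that a kernel $k$ with $n'\le n$ inputs is within $\Gamma(n',m)e_K(k)$ of a sum of at most $m^{n'}K^{m-1}$ merging kernels, where

$$\Gamma(n',m)=10D^3(mL)^{n'}\sum_{l=0}^{m-2}(5K)^l .$$

For $m=1$, the kernel is itself a merging kernel. For $m\ge2$, apply Lemma 13, and then apply the induction hypothesis to each $\psi_{S,a}$. The product of $\phi_{S,a}$ and a merging kernel with inputs $S^c$ is a merging kernel. The number of these products is at most

$$K\sum_S(m-1)^{n'-|S|}K^{m-2}=m^{n'}K^{m-1}.$$

The error is at most $e_K(k)$ times

$$10D^3L^{n'}+5K\sum_S\Lambda^{|S|}\,\Gamma(n'-|S|,m-1)\le\Gamma(n',m),$$

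because $\sum_S\Lambda^{|S|}((m-1)L)^{n'-|S|}\le(mL)^{n'}$.

Finally, $\Gamma(n,m)\le(5D)^{m+1}(mL)^n$, and $L\le11nD^2$ when $n\ge1$. Continuity is preserved at each stage. □

**Proof of Proposition 3:** By (3), (c) implies (b). By linearity, (b) implies (a). Blocks without outputs impose no condition, so fix a block $f$ with $m\ge1$.

Let $\mathcal F_K$ be the closed set of $p\in\mathcal P^n$ for which $f[p]$ has rank at most $K$ at every coordinate. Suppose $\mathcal F_K$ has an interior point $p^\circ$. For any $q$, each minor of order $K+1$ of $f[(1-s)p^\circ+sq]$ is a polynomial in $s$ that vanishes for small $s\ge0$. It therefore vanishes at $s=1$, so $\mathcal F_K=\mathcal P^n$. By subsection II-C, $e_{K^m}(f)=0$, and Proposition 6 shows that $f$ is a finite sum of merging kernels.

Thus, if $f$ violates (c), every $\mathcal F_K$ is nowhere dense. Every $p$ with a finite-term prediction lies in $\bigcup_K\mathcal F_K$, which is meagre. Since $\mathcal P^n$ is complete, Baire's theorem shows that (a) fails. □

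**Proof of Proposition 4:** Clearly (e) implies (d), and (d) implies (a). Assume (b), and take a non-zero block $f$ with $m\ge1$ and minimum $f_{\min}>0$. By Proposition 6,

$$f=\sum_{c=1}^M\prod_{j=1}^mk_{c,j}(y_j|x_{S_{c,j}}),$$

with continuous factors bounded in absolute value by some $B$. Choose $\eta>0$ such that

$$\vartheta\triangleq M\big((B+\eta)^m-B^m\big)\le f_{\min}/2 .$$

Partition $\mathbb X$ into finitely many Borel cells, so small that every factor varies by at most $\eta$ on every product $Q$ of $n+m$ cells.

Fix such a $Q$ of positive volume. On $Q$, write $k_{c,j}=\inf_Qk_{c,j}+\eta w_{c,j}$, where $0\le w_{c,j}\le1$. Expanding the products gives

$$f=a_0+\sum_c\sum_{\emptyset\ne U\subseteq\{1,\dots,m\}}a_{c,U}\prod_{j\in U}w_{c,j},\qquad\sum_{c,U}|a_{c,U}|\le\vartheta .$$

In particular $a_0\ge f_{\min}-\vartheta$. For each negative coefficient $a$, substitute the telescoping identity

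$$a\prod_{j\in U}w_j=a+|a|\sum_{l\in U}(1-w_l)\prod_{j\in U,\,j<l}w_j .$$

The constant term is now at least $f_{\min}-2\vartheta\ge0$. Every other summand is a product of non-negative functions of disjoint groups $(y_j,x_{S_{c,j}})$.

The indicator of $Q$ factorizes over any such grouping. Multiplying by it turns each summand into a non-negative merging kernel, and summing over $Q$ proves (e). □

**Proof of Proposition 5:** Sufficiency follows by multiplying out. For necessity, take a prior with a single label set and an everywhere positive product density, and divide $g\boldsymbol\pi$ by that density. This expresses $g$ as a finite sum of non-negative products. Each non-zero product is bounded by $g$, so its factors are essentially bounded. □

**Proof of Corollary 7:** The form of $\boldsymbol\sigma_t^\circ$ follows from (3) and Proposition 5. Let $\boldsymbol\sigma_t$ be the true joint density of the current state and all measurements. Let $\Delta_t$ be the integral of $|\boldsymbol\sigma_t-\boldsymbol\sigma_t^\circ|$ over both.

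Likelihoods integrate to one over the measurement, so $\Delta_t\le(1+\delta)\Delta_{t-1}+\delta$, with $\Delta_0=0$. Hence $\Delta_t\le(1+\delta)^t-1$. For fixed measurements, the normalized functions differ by at most $2\|\boldsymbol\sigma_t-\boldsymbol\sigma_t^\circ\|_1/\|\boldsymbol\sigma_t\|_1$. The denominator is the density of the measurements, so the expectation is at most $2\Delta_t$. □

**Proof of Proposition 8:** Let $r_1,r_2,\dots$ be the Rademacher functions, and partition $[0,1]$ into intervals $I_1,I_2,\dots$ of positive length, up to a null set. Put

$$k(y|x)=(1+r_l(y_1))(1+r_l(y_2)),\qquad x\in I_l .$$

Each $k(\cdot|x)$ is one term with $L^2$ norm 2. Averaging over $K$ independent draws of $x$ from $p$ approximates $k[p]$ with mean squared $L^2$ error at most $4/K$. Thus $e_K\le2/\sqrt K$.

In each merging kernel, one of the two factors does not depend on $x$. For a finite sum $k^\circ$, let $E\subset L^1$ be the span of these factors. The functions $1+r_l$ are bounded and at mutual $L^1$ distance 1, while bounded subsets of $E$ are totally bounded. Hence $\sup_l\operatorname{dist}(1+r_l,E)\ge1/2$.

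By Hahn-Banach, there is a test function $u$ that annihilates $E$ and satisfies $\langle u,1+r_l\rangle=\operatorname{dist}(1+r_l,E)$. Testing $k-k^\circ$ against $u\otimes u$ for $x\in I_l$, and taking the supremum over $l$, gives $\|k-k^\circ\|\ge1/4$. □

**Proof of Proposition 9:** Let $f_j[p]$ be the $j$th marginal of $\mathbf f[p]$. Define

$$\omega_{ij}=\sup\|f_j[p]-f_j[p']\|_1,$$

where $p$ and $p'$ differ only in coordinate $i$. Fix $j\ne j'$ and test functions $u,v$, and set

$$U(p)=\langle f_j[p],u\rangle,\qquad V(p)=\langle f_{j'}[p],v\rangle,\qquad W(p)=\int\mathbf f[p](y)u(y_j)v(y_{j'})\,dy .$$

The hypothesis gives $|UV-W|\le3\varepsilon$. The three functions are affine in $p_i$. Evaluating $UV-W$ at $p$, $p'$ and their midpoint therefore yields

$$|U(p)-U(p')|\,|V(p)-V(p')|\le24\varepsilon . \tag{11}$$

Interpolate linearly between any two such pairs $(p,p')$. The two differences in (11) become polynomials $P$ and $Q$ on $[0,1]$, of degree at most $n$. Suppose neither is zero, and let $\|\cdot\|$ denote the supremum norm.

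At each point, one of $|P|/\|P\|$ and $|Q|/\|Q\|$ is at most $\big(24\varepsilon/(\|P\|\|Q\|)\big)^{1/2}$. For one of them this holds on a set of measure at least $1/2$. Remez's inequality then gives $\|P\|\|Q\|\le24\cdot64^n\varepsilon$. Taking suprema over the two pairs and the test functions,

$$\omega_{ij}\,\omega_{ij'}\le24\cdot64^n\varepsilon .$$

Assign each input $i$ to an output that maximizes $\omega_{ij}$, and let $S_j$ be the set assigned to $j$. Then $\omega_{ij}\le5\cdot8^n\sqrt\varepsilon$ for $i\notin S_j$. Define the Markov kernel $k_j$ by integrating the inputs of $f_j$ outside $S_j$ against fixed densities. Changing these inputs one at a time gives

$$\sum_j\|f_j[p]-k_j[p_{S_j}]\|_1\le5mn\,8^n\sqrt\varepsilon .$$

The hypothesis also gives $\|\mathbf f[p]-\bigotimes_jf_j[p]\|_1\le(m+1)\varepsilon$. The result follows from (1), which holds on $\bar{\mathbb X}$ as well. □

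**Proof of Proposition 10:** Let $K$ be as in Proposition 3(b). The map $x\mapsto f(\cdot|x)$ is continuous into $L^1$, so the rank bound $K$ extends to products of finitely supported priors.

Suppose that $(F_{j'})_{j'\ne j}$ is not constant in $x_i$ for some value of the other inputs. By continuity it takes infinitely many values. Choose $K+1$ points $x_i$ at which these values are distinct. The values of $F_j$ at these points are also distinct.

Distinct translates of a probability density are linearly independent, since its Fourier transform does not vanish near the origin. Give $x_i$ the uniform prior on the chosen points, and hold the other inputs fixed. The prediction then has rank $K+1$ at $j$, a contradiction. □

The proof of Proposition 11 needs one further lemma.

**Lemma 14** *Let $U(x,y)>0$ be continuous on a product of two Euclidean spaces. If both $U$ and $1/U$ are finite sums of products $a(x)b(y)$, then $U$ is a single such product.*

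**Proof:** Write $U=\sum_la_lb_l$ and $1/U=\sum_la_l'b_l'$. Set $\Phi=(a_l,a_l')_l$ and $\Psi=(b_l,b_l')_l$, and let $V$ and $W$ be the complex Zariski closures of their images.

The two sums define polynomials whose product equals 1 on the product of the images, and hence on $V\times W$. By Rosenlicht's theorem, the first polynomial factorizes on each product of an irreducible component of $V$ with one of $W$. There are finitely many components.

Suppose $\Phi(x)$ and $\Phi(x')$ lie in a common component. Then $y\mapsto U(x,y)/U(x',y)$ takes finitely many values, so by continuity it is constant. Consequently, for any $y$ and $y'$, the function $x\mapsto U(x,y)/U(x,y')$ is constant on the preimage of each component of $V$. It too takes finitely many values and is therefore constant. □

**Proof of Proposition 11:** The first assertion follows from independence. For the second, renumber the objects so that $\beta_1(y_1,y')$ depends on $y'$.

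*Step 1: reduction to a uniform rank bound.* The density $f_t[p^\theta]$ evolves under the operator $\frac12\Delta-\beta\cdot\nabla-\operatorname{div}\beta$. This operator generates an analytic semigroup on $C_0$, and the initial density is an analytic $C_0$-valued function of $\theta$. Every minor of point evaluations of $f_t[p^\theta]$ is therefore real analytic in $(t,\theta)$.

Suppose that, for each $K$, some minor of order $K+1$ at coordinate 1 is non-zero at a point $(t_K,\theta_K)$. It is then non-zero at $(t,\theta_K)$ for all but countably many $t$. For each such $t$, it is non-zero for almost every $\theta$. Intersecting over $K$ proves the assertion.

It remains to exclude the possibility that, for some $K$, the rank of $f_t[p^\theta]$ at coordinate 1 is at most $K$ for all $t$ and $\theta$. Assume that this is so.

*Step 2: a short-time limit.* Let $B$ be a Brownian motion in $\mathbb R^{nd}$ started at $y$, and write $p^\theta$ also for the product density. The Feynman-Kac and Girsanov formulas give

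$$f_t[p^\theta](y)=\mathbb E\big[p^\theta(B_t)e^{\Xi}\big],\qquad\Xi=-\int_0^t\beta(B_s)\cdot dB_s-\int_0^t\big(\tfrac12|\beta|^2+\operatorname{div}\beta\big)(B_s)\,ds .$$

The function $y\mapsto\mathbb E\,p^\theta(B_t)$ is a positive product. Dividing by it shows that $y\mapsto\tilde{\mathbb E}e^\Xi$ has rank at most $K$, where $\tilde{\mathbb E}$ refers to the law tilted by $p^\theta(B_t)$. Under that law, by Doob's transform,

$$dB_i=\frac{\mu_i-\alpha_iB_i}{1+\alpha_i(t-s)}\,ds+d\tilde W_i .$$

Fix $a>0$ and $c\in\mathbb R^d$. Take $(\alpha_1,\mu_1)=(a/t,c/t)$, and take $(\alpha_i,\mu_i)=(1,0)$ for $i>1$. In the rescaled time $\tau=s/t$, the noise is of size $\sqrt t$ and the first drift is $(c-aB_1)/(1+a(1-\tau))$. The other drifts are $O(t|B_i|)$.

As $t\to0$, the path therefore converges uniformly in probability to $(y_1+\tau w,y')$, where $w=(c-ay_1)/(1+a)$. The first drift converges to $w$.

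For $t\le1$, the drift part of $\Xi$ is bounded by a constant times $1+\sup|B|$, which has uniformly Gaussian tails. The martingale part has quadratic variation $O(t)$. Hence $e^\Xi$ is uniformly integrable, and $\tilde{\mathbb E}e^\Xi$ converges pointwise to

$$U_{a,c}(y)=\exp\Big(-\int_0^1w\cdot\beta_1(y_1+\tau w,y')\,d\tau\Big).$$

Thus $U_{a,c}$ has rank at most $K$. Letting $a\downarrow0$ gives the same conclusion for $a=0$.

*Step 3: rigidity.* Reversing the segment of integration gives

$$1/U_{0,c}(y_1,y')=U_{0,-c}(y_1+c,y').$$

By Lemma 14, $\log U_{0,c}$ is a function of $y_1$ plus a function of $y'$. Differentiating at $c=0$ shows that $\beta_1(y)=\beta_1(y_1,0)+\gamma(y')$ for a continuous function $\gamma$.

Now take $a=1$ and $c=0$. Up to a positive function of $y_1$, we have $U_{1,0}(y)=\exp(y_1\cdot\gamma(y')/2)$. Exponentials with distinct exponents are linearly independent, so $\gamma$ takes at most $K$ values. Being continuous, it is constant. This contradicts the dependence of $\beta_1$ on $y'$. □

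**Proof of Proposition 12:** Call $z$ *good* if the likelihood has finite rank. If $z$ is not good, multiplication by a positive product prior leaves the rank infinite. It therefore suffices to show that the good values are not dense.

Let $O$ be an open interval in the range of $h$, and fix $s_0\in O$. For good $z$, the functions $s\mapsto\nu(z-s-s')$ on $O$, with $s'\in O$, span a finite-dimensional space. This space is closed under distributional limits, so it contains all derivatives with respect to $s'$ at $s_0$. These derivatives are therefore linearly dependent. Hence $\nu$ solves a non-trivial linear differential equation with constant coefficients on $z-s_0-O$, and is analytic there.

If the good values were dense, these intervals would cover $\mathbb R$. Then $\nu$ would be analytic everywhere, and one such equation $P(d/dz)\nu=0$ would hold on all of $\mathbb R$. Taking Fourier transforms gives $P(i\omega)\hat\nu(\omega)=0$. Since $\hat\nu$ is continuous, it would vanish identically, contradicting $\hat\nu(0)=1$. □

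## References

[1] B.-T. Vo and B.-N. Vo, "Labeled random finite sets and multi-object conjugate priors," *IEEE Trans. Signal Processing*, vol. 61, no. 13, 2013.

[2] R. Mahler, *Statistical Multisource-Multitarget Information Fusion*, Artech House, 2007.

[3] B.-N. Vo, B.-T. Vo, and D. Phung, "Labeled random finite sets and the Bayes multi-target tracking filter," *IEEE Trans. Signal Processing*, vol. 62, no. 24, 2014.

[4] B.-N. Vo, B.-T. Vo, T. T. D. Nguyen, and C. Shim, "An overview of multi-object estimation via labeled random finite set," arXiv:2409.18531, 2024.

[5] M. Beard, S. Reuter, K. Granström, B.-T. Vo, B.-N. Vo, and A. Scheel, "Multiple extended target tracking with labeled random finite sets," *IEEE Trans. Signal Processing*, vol. 64, no. 7, 2016.

[6] F. Papi, B.-N. Vo, B.-T. Vo, C. Fantacci, and M. Beard, "Generalized labeled multi-Bernoulli approximation of multi-object densities," *IEEE Trans. Signal Processing*, vol. 63, no. 20, 2015.

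[7] M. Beard, B.-T. Vo, and B.-N. Vo, "Bayesian multi-target tracking with merged measurements using labelled random finite sets," *IEEE Trans. Signal Processing*, vol. 63, no. 6, 2015.

[8] D. S. Bryant, B.-T. Vo, B.-N. Vo, and B. A. Jones, "A generalized labeled multi-Bernoulli filter with object spawning," *IEEE Trans. Signal Processing*, vol. 66, no. 23, 2018.

[9] Z. Jabbar and A. A. Popov, "Multi-target tracking of cooperating swarms by an ensemble Gaussian mixture filter," arXiv:2610.04127, 2026.

[10] A. Pfeffer, "Sufficiency, separability and temporal probabilistic models," *Proc. Conf. Uncertainty in Artificial Intelligence*, 2001.

[11] R. Westwick, "Transformations on tensor spaces," *Pacific J. Math.*, vol. 23, 1967.

[12] H. Flanders, "On spaces of linear transformations with bounded rank," *J. London Math. Soc.*, vol. 37, 1962.

[13] A. Cohen and G. Moshkovitz, "Partition and analytic rank are equivalent over large fields," *Duke Math. J.*, vol. 172, 2023.

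[14] G. Moshkovitz and D. G. Zhu, "Quasi-linear relation between partition and analytic rank," arXiv:2211.05780, 2022.

[15] S. A. Goreinov and E. E. Tyrtyshnikov, "The maximal-volume concept in approximation by low-rank matrices," *Contemporary Mathematics*, vol. 280, 2001.

[16] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.

[17] M. Rosenlicht, "Toroidal algebraic groups," *Proc. Amer. Math. Soc.*, vol. 12, 1961.

[18] A. Lunardi, *Analytic Semigroups and Optimal Regularity in Parabolic Problems*, Birkhäuser, 1995.
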